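# Compressing Satisfiability into the Train Scheduling and Job Shop Problems

Claude

*Autonomous unpublished manuscript*

A timetable for $N$ trains on two consecutive single tracks can be found by solving $R^{O(N)}$ easy subproblems, where $R$ is the largest ratio of a departure window to a travel time. On one track the base $R$ can be replaced by 2. This paper asks whether a constant base is possible on two tracks, when dwell times depend on the train and the middle station has unlimited capacity.

We reduce 3-SAT with $M$ clauses to $2^{O(M/\log M)}$ such instances, each with only $O(M/\log M)$ trains and with times of $O(M^{0.85})$ bits. The same holds for the job shop problem with $O(M/\log M)$ operations. Hence a $2^{O(N)}$ algorithm for $N$ trains or $N$ operations would decide 3-SAT in time $2^{O(M/\log M)}$. Under the Exponential Time Hypothesis, neither problem has a $2^{o(N\log N)}$ algorithm, which matches the enumeration of all orders.

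We also prove a bound that needs no hypothesis and only polynomially many time periods. For all sufficiently large $R\le N$, there are instances on which every decomposition into integer-optimal polyhedra has size $R^{\Omega(N)}$.

*Key words:* Train Scheduling, Job Shop, Exact Exponential Algorithms, Induced Matchings, Extended Formulations

---

## 1. Introduction

The difficult part of timetabling a single-track railway is choosing the order in which trains use each track. Once the orders are known, feasible departure times follow from a longest path computation. Since $N$ trains have $2^{\Theta(N\log N)}$ orders, it is natural to ask how much of this enumeration an exact method can avoid, particularly when time is measured finely.

Szpigel (1973) treated the problem as a job shop with tracks as machines. Brännlund et al. (1998) and Caprara et al. (2002) developed models in discrete time. Barah et al. (2019) observed that the orders are determined when all departure windows are shorter than the travel times. They cut longer windows into short ones and obtained a decomposition into integer-optimal polytopes whose number does not grow as time is refined. On two tracks this number is at most $R^{2N}$, where $R$ is the largest ratio of a window to a travel time.

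On one track, dynamic programming over subsets (Held and Karp 1962) replaces the base $R$ by 2. Gromicho et al. (2012) extended that method to the job shop, with a bound in which the largest processing time is raised to a power that grows with the number of jobs. Jansen et al. (2016) gave $2^{O(N)}$ algorithms for many scheduling problems, and excluded $2^{o(N)}$ algorithms under the Exponential Time Hypothesis (ETH). Bringmann et al. (2026) gave tight conditional bounds for pseudopolynomial scheduling algorithms. On the polyhedral side, Tiwary et al. (2019) bounded the size of linear formulations of scheduling problems. Cevallos et al. (2018) and Schade et al. (2023) bounded the number of integer variables needed for several other problems.

The closest earlier result is due to Socała (2016), who showed that channel assignment with $n$ vertices has no $2^{o(n\log n)}$ algorithm under ETH. Cygan et al. (2017) proved the same for subgraph isomorphism. Both problems carry data for every *pair* of objects. A job shop or a train schedule is described by only $O(N)$ numbers, and to our knowledge no lower bound with a superlinear exponent was known for either.

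In this paper, we show that $N$ trains on two tracks can do the work of $\Omega(N\log N)$ clauses, up to a choice among $2^{O(N)}$ instances (Theorem 1). The instances use long integers, train-specific dwell times and a station of unlimited capacity. The reduction is unconditional, so every faster algorithm for trains or job shops translates into an algorithm for 3-SAT.

The obstacle is that a train has the same travel time in all the slots that it might take, while different slots must represent different parts of the formula. We write the data for all of these slots into different digits of one travel time. A dense graph partitioned into induced matchings, as constructed by Alon et al. (2013), keeps the unwanted data away from the digits that are tested.

Our second result (Theorem 2) is that, in the worst case, the decomposition of Barah et al. (2019) has the smallest possible size up to a constant factor in the exponent.

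Section 2 defines the model. Section 3 gives the reduction and extends it to the job shop. Section 4 contains the polyhedral bound, and Section 5 lists what remains open. Logarithms are to base 2.

## 2. The Basic Model

We use a special case of the model of Barah et al. (2019). Three stations lie on a line and are joined by track 1 and track 2. A train uses one track, or both in the order given by its direction. The passage of a train over a track is a *run*. Run $o$ has an integer travel time $p_o\ge1$. If it departs at the integer time $t_o$, it occupies its track during $[t_o,t_o+p_o)$.

Each of the $N$ trains has an earliest departure from its origin and a latest arrival at its destination. Both lie in $\{0,\dots,T\}$, and we call $T$ the *horizon*. A train with two runs also has a minimum dwell time at the middle station. It may wait longer, and any number of trains may be at that station together. A *timetable* is a choice of departure times that respects these data and in which runs on the same track do not overlap.

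The *window* of a run is the set of departure times allowed by the data of its own train. The *window ratio* is
$$R=\max_o\ \lceil\, |\text{window of }o|\,/\,p_o\,\rceil .$$

Let $x_{o,t}\in\{0,1\}$ indicate that run $o$ departs at time $t$. We consider profits $\sum\rho_{o,t}x_{o,t}$ that never reward delay.

**Condition 1** $\rho_{o,t}\ge\rho_{o,t+1}\ge0$ for all $o$ and $t$.

An *integer-optimal decomposition* of a feasible instance is a finite family of polyhedra, in the variables $x$ and any additional variables, with two properties:

- The vector $x$ of every timetable extends to a point of one of the polyhedra.
- For every $\rho$ satisfying Condition 1, no point of any of the polyhedra has a larger profit than the best timetable.

Its *size* is the number of polyhedra plus the total number of their inequalities. For example, an exact formulation with $b$ binary variables and $s$ inequalities gives a decomposition of size at most $2^b(s+1)$.

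The following upper bound is essentially that of Barah et al. (2019). The integrality argument is classical; see Möhring et al. (2003).

**PROPOSITION 1.** *Feasibility can be decided in time $R^{2N}$ times a polynomial in the input length. A feasible instance has an integer-optimal decomposition of size $R^{2N}\cdot O(NT)$.*

*Proof of Proposition 1.* Cut the window of each run $o$ into at most $R$ intervals of at most $p_o$ periods, and choose one interval per run. Wherever a run departs in its interval, it occupies the last period of that interval. This either forces a conflict or fixes the order on each track.

What remains are the intervals and $O(N)$ constraints $t_{o'}\ge t_o+\lambda$, whose feasibility is a longest path problem. In the variables $X_{o,t}=\sum_{t'\le t}x_{o,t'}$, they read $X_{o',t+\lambda}\le X_{o,t}$ and $X_{o,t}\le X_{o,t+1}$, with some variables fixed to 0 or 1. This system is totally unimodular. $\square$

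On one track, timetables correspond to paths in an acyclic network whose nodes record a time and the set of trains already sent. This gives an algorithm and a linear formulation of size $2^N(NT)^{O(1)}$ for every $R$. Two tracks are therefore the first case of interest.

## 3. Complexity Study of the Model

**THEOREM 1.** *There are constants $C$ and $w_0$ with the following property. Let $w\ge w_0$ be an integer, $q=2^w$ and $M\ge q^{20}$. From a 3-CNF formula with at most $M$ clauses one can construct, in time $2^{CM/w}$, a list of two-track instances such that the formula is satisfiable if and only if one of the instances is feasible. Every instance has*
$$N\le CM/w,\qquad R\le 6q,\qquad \log T\le CM/q^3 .$$

The proof has two steps. Section 3.1 realizes certain systems of equations with a constant number of trains per variable. Section 3.2 writes a formula as such a system with $O(M/w)$ variables.

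### 3.1. Realizing Equations on Two Tracks

A *table system* has variables $u=1,\dots,n$ with values $a_u\in\{0,\dots,q-1\}$. Each equation $e$ has a *side* $\sigma\in\{1,2\}$, a nonempty set of variables and an integer *target* $\tau_e\ge0$. Every variable belongs to exactly one equation of each side. It carries a *table*, which is a pair of functions $f_u^1,f_u^2$ from $\{0,\dots,q-1\}$ to the nonnegative integers. An equation $e$ of side $\sigma$ requires
$$\sum_{u\in e}f_u^\sigma(a_u)=\tau_e. \tag{1}$$
The *partial sum at $(u,\sigma)$* is the left-hand side of (1), for the equation of side $\sigma$ containing $u$, restricted to the variables $u'\le u$.

The *delay* of a run is its departure time minus the first time in its window. Our instances have a distinguished *closing run* for each pair $(u,\sigma)$. A timetable *displays* a solution if the delay of every closing run equals the corresponding partial sum.

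**LEMMA 1.** *Consider a table system with $n$ variables and $\nu$ distinct tables, whose targets and table entries are less than the integer $U$. One can construct at most $4^{n+q\nu}$ instances, in time $4^{n+q\nu}$ times a polynomial, such that:*

*(a) every timetable of every instance displays a solution;*

*(b) every solution is displayed by a timetable of some instance;*

*(c) every instance has $N\le17n$, $R\le6q$ and $T=12U(n+2)$.*

The proof guesses multiplicities, as in Cygan et al. (2017). It synchronizes two permutations by a counting argument that also appears in Socała (2016).

*Proof of Lemma 1.* We always number the variables so that those with equal tables are consecutive. Cut them into at most $\nu+n/q$ *groups*, each consisting of at most $q$ consecutive variables with one table. A *census* gives, for each group, the multiset of values taken by its variables. A group has at most $4^q$ such multisets, so there are at most $4^{n+q\nu}$ censuses.

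A census determines the sum of the left-hand sides of all equations (1). We keep the censuses for which this sum equals $\sum_e\tau_e$, and build one instance for each.

*Positions.* For $k=1,\dots,n+1$, frame $k$ starts at time $12Uk$. Each track has four *positions* in each frame, as shown in Table 1. Every position is taken by one run with travel time $2U$. Variable $u$ owns frame $u$ on track 1 and frame $u+1$ on track 2. Its closing runs are those in the closing positions of these frames.

**Table 1** Nominal times in a frame, in units of $U$.

| Opening position | Gap | Closing position | Third position | Fourth position |
|---|---|---|---|---|
| $[0,2)$ | $[2,4)$ | $[4,6)$ | $[7,9)$ | $[9,11)$ |

Let $u<u'$ be successive variables of an equation of side $\sigma$, owning frames $k<k'$ on track $\sigma$. We add two *relay trains*:

- The first takes the closing position of frame $k$ on track $\sigma$, and then the third position of frame $k$ on the other track.
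- The second takes the fourth position of frame $k$ on that other track, and then the opening position of frame $k'$ on track $\sigma$.

The dwell time of a relay train is the nominal idle time between its two runs. Every position that is still free receives a train with a single run.

None of these trains may depart before its nominal time, and each may arrive at most $U-1$ periods late. There is one exception. The closing run of the last variable of an equation $e$, which belongs to a train with a single run, may be at most $\tau_e$ periods late.

*Value trains.* Consider a group $\{u_1,\dots,u_2\}$. For each element $a$ of its multiset, add a train that uses track 1 and then track 2, with dwell time 0. Its travel time on track $\sigma$ is $2U+f^\sigma_{u_1}(a)$. Its earliest departure is $12Uu_1+2U$, and its latest arrival is $12U(u_2+1)+5U-1$.

There are at most $8(n+1)+n\le17n$ trains. All windows have at most $12Uq$ periods, and all travel times are at least $2U$. This proves (c).

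To prove (a), take a timetable. The runs in positions have delays in $[0,U)$, so they occur in their nominal order. The time between two successive ones is less than $3U$ at a gap and less than $2U$ elsewhere. Hence every run of a value train lies in a gap, and a gap holds at most one run.

A run in the gap of frame $k$ departs before $12Uk+3U$ and arrives no earlier than $12Uk+4U$. So if a value train of the group $\{u_1,\dots,u_2\}$ uses frame $k$ on track 1 and frame $k'$ on track 2, then
$$u_1\le k<k'\le u_2+1.$$
The trains of the group therefore fill frames $u_1,\dots,u_2$ on track 1 and frames $u_1+1,\dots,u_2+1$ on track 2. The positive integers $k'-k$ have average 1, so they all equal 1. Thus one train fills both gaps of variable $u$. Let $a_u$ be its value.

The delay of the closing run of $(u,\sigma)$ is at least the delay of the opening run plus $f_u^\sigma(a_u)$. Delay cannot decrease along a relay train, or from a third position to the fourth. So the next opening run of the same equation is delayed at least as much as this closing run. By induction, the left-hand side of (1) is at most the delay of the last closing run, which is at most $\tau_e$.

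By the choice of the census, these inequalities add up to an equality. Hence all of them, and all the steps leading to them, are tight. This proves (a).

To prove (b), take a solution and the instance of its census. Give the opening and closing runs of $(u,\sigma)$ delays equal to the partial sums before and at $u$. Give the two relay trains that follow a closing run the delay of that run, and give all other positions delay 0. Place a value train with value $a_u$ from the group of $u$ in both gaps of $u$. It fills them exactly and waits at the middle station in between. The third and fourth positions of a frame have equal delays, and the nominal idle times of length $U$ absorb all other differences. This is a timetable displaying the solution. $\square$

### 3.2. Sharing Tables Between Equations

Lemma 1 is efficient when $\nu=O(n/q)$, that is, when a table serves about $q$ variables on average. We obtain this sharing from a graph of the type introduced by Ruzsa and Szemerédi (1978). Birk et al. (1993) used such graphs to share a communication channel. The construction below is a binary variant of those of Alon et al. (2013).

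**LEMMA 2.** *Let $w$ be sufficiently large, $q=2^w$ and $B=q^3$. In time $q^{O(1)}$ one can find a set $\mathcal C\subseteq\{0,\dots,B-1\}^2$ with $|\mathcal C|\ge\frac34B^2$, and a partition of $\mathcal C$ into at most $B^2/q$ classes, such that*
$$(\alpha,\beta')\notin\mathcal C\quad\text{whenever }(\alpha,\beta)\text{ and }(\alpha',\beta')\text{ are distinct members of one class.}\tag{2}$$

*Proof of Lemma 2.* Let $d=3w$, and identify $\{0,\dots,B-1\}$ with $\{0,1\}^d$. Let $\mathcal C$ consist of the pairs whose Hamming distance is within $\sqrt d$ of $d/2$. Chebyshev's inequality gives $|\mathcal C|\ge\frac34B^2$.

Color $\{0,1\}^d$ greedily with at most $(d+1)^{2\sqrt d}$ colors, so that distinct points of one color have distance greater than $2\sqrt d$. Classify the pair $(\alpha,\beta)$ by the color of $\alpha$ and the vector $\alpha+\beta\in\{0,1,2\}^d$. For large $w$, the number of classes is at most $27^w(d+1)^{2\sqrt d}\le32^w=B^2/q$.

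Let $(\alpha,\beta)$ and $(\alpha',\beta')$ be distinct members of a class. Then $\alpha\ne\alpha'$. All four points agree in the coordinates where $\alpha+\beta$ is 0 or 2. In the other coordinates, $\alpha$ differs from $\beta'$ exactly where it agrees with $\alpha'$. Hence
$$\operatorname{dist}(\alpha,\beta')=\operatorname{dist}(\alpha,\beta)-\operatorname{dist}(\alpha,\alpha')<d/2-\sqrt d.\qquad\square$$

We call a member $(\alpha,\beta)$ of $\mathcal C$ a *cell* in row $\alpha$ and column $\beta$. By (2), a class has at most one cell in each column.

*Proof of Theorem 1.* Replace the occurrences of each variable by new variables joined in a cycle of implications. After multiplying $M$ by 4, we may assume that each variable occurs in at most three clauses.

Give each clause two new Boolean variables of its own. The *terms* of the clause are its literals and these two variables. The formula is satisfiable if and only if some assignment makes exactly three terms true in every clause. From now on we call the Boolean variables *bits*.

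Take the cells of Lemma 2, and let $K=|\mathcal C|$ and $W=\lceil M/K\rceil$. Since $\frac34q^6\le K\le q^6$ and $M\ge q^{20}$, we have
$$W\ge wK^2\qquad\text{and}\qquad B^2W\le3M.\tag{3}$$
Distribute the clauses among the cells, at most $W$ per cell, and number the clauses of each cell $0,1,\dots$.

*Words.* The *support* of a bit is the set of at most three cells in which it occurs. Cut the bits of each support into *words* of $w$ bits, with at most one shorter word per support. A value in $\{0,\dots,q-1\}$ assigns the bits of a word through its binary digits, and unused digits are ignored.

A cell involves at most $5W$ bits and lies in at most $K^2$ supports. By (3), it meets at most $J=\lfloor6W/w\rfloor$ words. Number these words within each cell. For the $j$th word of cell $c$, let
$$\varphi_{c,j}(a)=\sum_h 8^h\cdot\#\{\text{terms of clause }h\text{ of }c\text{ that belong to this word and are true under }a\}.$$
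Put $\varphi_{c,j}=0$ if there is no $j$th word. A clause has at most five terms, so no carries occur in base 8, and $\varphi_{c,j}<8^W$. Values $a_j$ of the words of $c$ make exactly three terms true in each clause of $c$ if and only if
$$\sum_j\varphi_{c,j}(a_j)=\sum_h3\cdot8^h,\tag{4}$$
where $h$ runs over the clauses of $c$.

*Variables and equations of side 1.* Let $P=\lceil4W/w\rceil$ and $\Lambda=2q^P$. There is one equation of side 1 for each row $\alpha$. It contains two kinds of variables.

- For each cell $c$ in row $\alpha$ and each word $j$ of $c$, there is a *copy* $(c,j)$ of that word. If $\mathcal M$ is the class of $c$, its first function is
$$a\mapsto\sum_{(\alpha',\beta')\in\mathcal M}\varphi_{(\alpha',\beta'),j}(a)\,\Lambda^{\beta'}.\tag{5}$$
Note that (5) depends only on $\mathcal M$ and $j$.
- For each $\beta$ with $(\alpha,\beta)\notin\mathcal C$ and each $i=0,\dots,P-1$, there is a *slack variable* with first function $a\mapsto aq^i\Lambda^\beta$.

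We specify the target by its digits in base $\Lambda$. Digit $\beta$ is the right-hand side of (4) if $(\alpha,\beta)$ is a cell, and is $q^P-1$ otherwise.

**CLAIM 1.** *Given values of the copies, the slack variables can be chosen to satisfy the equation of row $\alpha$ if and only if the copies satisfy (4) in every cell of that row.*

To see this, collect the coefficient of $\Lambda^\beta$ on the left-hand side.

Suppose that $c=(\alpha,\beta)$ is a cell. A copy in a cell $(\alpha,\beta_0)$ contributes only if the class of $(\alpha,\beta_0)$ contains some $(\alpha',\beta)$. By (2), these two cells must coincide, so both equal $c$. The coefficient is therefore exactly the left-hand side of (4) for $c$.

Suppose that $(\alpha,\beta)$ is not a cell. The row has at most $BJ\le 6W^2\le2^W$ copies, and each contributes less than $8^W$. Their total is less than $16^W\le q^P$. The slack variables contribute an arbitrary integer between 0 and $q^P-1$, so they can complete the total to $q^P-1$.

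In both cases the coefficient is less than $\Lambda$ for all values of the variables. Hence the equation holds if and only if it holds digit by digit, which proves the claim.

*Equations of side 2.* These make the copies of a word agree. For a word with three or two copies we use, respectively,
$$a_1+qa_2+(q+1)(q-1-a_3)=q^2-1\qquad\text{and}\qquad a_1+(q-1-a_2)=q-1.$$
The first says that $a_1+qa_2=a_3+qa_3$, which means $a_1=a_2=a_3$. Every remaining variable has second function 0 and an equation of its own with target 0. At most six different second functions occur. By Claim 1, the table system has a solution if and only if the formula is satisfiable.

*Counting.* By (3) and Lemma 2,
$$n\le B^2(J+P)=O(M/w),\qquad \nu\le 6J\cdot\frac{B^2}{q}+BP=O\!\left(\frac{M}{wq}\right).$$
All targets and table entries are less than $U=\Lambda^B$, and $\log U\le5WB\le15M/q^3$. The system is built in polynomial time. Now apply Lemma 1. We have $4^{n+q\nu}=2^{O(M/w)}$, and $\log T=O(M/q^3)$ because $M/q^3\ge M^{0.85}$. $\square$

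By the sparsification lemma of Impagliazzo et al. (2001), ETH is equivalent to the statement that, for some $s>0$, 3-SAT with $M$ clauses cannot be decided in time $O(2^{sM})$. The first part of the next corollary does not depend on it.

**COROLLARY 1.** *Let $\gamma\ge1$ be a nondecreasing function. If two-track feasibility can be decided in time $2^{O(N\gamma(N))}T^{O(1)}$, then 3-SAT with $M$ clauses can be decided in time $2^{O(M\gamma(M)/\log M)}$. In particular:*

*(a) a $2^{O(N)}T^{O(1)}$ algorithm would decide 3-SAT in time $2^{O(M/\log M)}$;*

*(b) under ETH, there is no $2^{o(N\log N)}T^{O(1)}$ algorithm.*

*Proof of Corollary 1.* Apply Theorem 1 with $w=\lfloor(\log M)/20\rfloor$ and solve every instance. For large $M$ we have $N\le CM/w\le M$ and $\log T=O(M^{0.85})$. $\square$

**COROLLARY 2.** *Under ETH there is a $\delta>0$ such that, for every constant $b$ and every sufficiently large fixed $R$, no algorithm decides the instances of window ratio at most $R$ in time $O(R^{\delta N}T^b)$.*

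*Proof of Corollary 2.* Take $w=\lfloor\log(R/6)\rfloor$, so that $\log R\le2w$. Such an algorithm would decide 3-SAT in time $O(2^{s'M})$ with $s'=C/w+2C\delta+Cb/q^3$. For $\delta=s/(4C)$ and large $R$, we have $s'<s$. $\square$

### 3.3. Extension to the Job Shop

In the job shop problem, a job is a chain of operations. Each operation needs a given machine for a given time, without interruption, and a machine handles one operation at a time. The question is whether all jobs can finish by time $T$. With $N$ operations, trying all orders takes time $2^{O(N\log N)}$ times a polynomial in the input length.

**COROLLARY 3.** *Corollary 1 holds for the job shop problem with $N$ operations. It holds even if each job has at most five operations, no job visits a machine twice, and only two machines process more than one operation.*

*Proof of Corollary 3.* Make each track a machine and each train a job whose operations include its runs. Add up to three operations, each on a new machine. The first precedes the runs and lasts as long as the earliest departure time. The second lies between the runs and lasts as long as the dwell time. The third follows the runs and lasts $T$ minus the latest arrival time. Omit operations of length 0. Starting times may be taken to be integers, so the jobs can finish by $T$ exactly when a timetable exists. $\square$

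## 4. Polyhedral Study of the Model

For decompositions we need neither a hypothesis nor a long horizon.

**THEOREM 2.** *There are constants $c>0$ and $R_0$ with the following property. For all integers $N\ge R\ge R_0$, there is a feasible two-track instance with at most $N$ trains, window ratio at most $R$ and horizon $N^{O(1)}$ for which every integer-optimal decomposition has size at least $R^{cN}$.*

Together with Proposition 1, this shows that the worst-case size is $R^{\Theta(N)}$. An exact formulation of these instances with $b$ binary variables and $s$ inequalities must have $b+\log(s+1)\ge cN\log R$.

We first describe a matrix that is hard to factor. Marcus et al. (2018) proved that 3-regular bipartite multigraphs with second eigenvalue at most $2\sqrt2$ exist for every even number of vertices. Let $G=(V,E)$ be one with $k$ edges, and let $\partial A$ be the set of edges leaving $A\subseteq V$. By Cheeger's inequality,
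$$|\partial A|\ge|A|/12\qquad\text{whenever }|A|\le|V|/2.\tag{6}$$

For $F\subseteq E$ and $z\in\{\pm1\}^E$, write $\chi_F(z)=\prod_{e\in F}z_e$. Fix signs $s_v$ with $\prod_{v\in V}s_v=-1$. Vertex $v$ is *violated* if $\chi_{\partial\{v\}}(z)\ne s_v$. Every edge has two ends, so the number $\operatorname{viol}(z)$ of violated vertices is at least 1.

A *labeling* is a vector $\xi\in\{0,\dots,m-1\}^E$. Let $y=(y_e)_{e\in E}$ consist of functions $y_e:\{0,\dots,m-1\}\to\{\pm1\}$. Put $z(\xi,y)_e=y_e(\xi_e)$, and define
$$S(\xi,y)=\operatorname{viol}(z(\xi,y))-1.$$

**LEMMA 3.** *If $k$ is sufficiently large and $256k^{16}\le m\le2^k$, then $S$ is not a sum of fewer than $m^{k/1200}$ nonnegative matrices of rank one.*

The method of this lemma is known, and we give the proof for completeness. Matrices of this kind appear in Göös et al. (2018). The argument combines the functional of Grigoriev (2001), the partition of Göös et al. (2020) and the error analysis of Kothari et al. (2017). We also use the inequality of Bonami (1970): a polynomial $p$ of degree $j$ in independent uniform signs satisfies $\|p\|_r\le(r-1)^{j/2}\|p\|_2$ for $r\ge2$.

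*Proof of Lemma 3.* Let $D=\lfloor|V|/96\rfloor=\lfloor k/144\rfloor$ and $\theta=m^{-1/8}$, so that $\theta\le1/(2k^2)$. Define
$$\omega(z)=\sum_{|A|\le|V|/4}\Big(\prod_{v\in A}s_v\Big)\chi_{\partial A}(z),\qquad L(h)=\mathbb E_z[\omega(z)h(z)],$$
with $z$ uniform. Then $|\omega|\le2^k$. Since $G$ is connected, the sets $\partial A$ in this sum are distinct. So $L(1)=1$ and $L(\chi_{\partial\{v\}})=s_v$, which gives $L(\operatorname{viol})=0$. For uniform $(\xi,y)$ the vector $z(\xi,y)$ is uniform, and hence
$$\mathbb E_{\xi,y}[\omega(z(\xi,y))\,S(\xi,y)]=-1.\tag{7}$$

Moreover, $L(h)\ge0$ if $h\ge0$ depends only on a set $H$ of at most $2D$ coordinates. Indeed, only the sets $A$ with $\partial A\subseteq H$ contribute. By (6), the symmetric difference of two such sets has at most $24D\le|V|/4$ vertices, so these sets form a group. For fixed $z$, their terms in $\omega$ form a character of this group, whose sum is nonnegative.

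**CLAIM 2.** *For every set $X$ of labelings and every set $Y$ of vectors $y$,*
$$\mathbb E_{\xi,y}[\omega(z(\xi,y))\,\mathbf 1_{X\times Y}]\ge-3\cdot4^k\theta^D.$$

We split $X$ as follows. While the remaining set has density at least $m^{-D/2}$, choose an inclusion-maximal $I\subseteq E$ such that some value of $\xi_I$ is taken by at least an $m^{-|I|/2}$ fraction of that set. Remove the labelings with this value as a part $X'$. Comparing densities gives $m^{-|I|}\ge m^{-|I|/2-D/2}$, so $|I|\le D$. By maximality, for every nonempty $F\subseteq E\setminus I$, each value of $\xi_F$ has probability at most $m^{-|F|/2}$ in $X'$.

For each part $X'$, split $Y$ into at most $2^k$ parts $Y'$ according to the signs $y_e(\xi_e)$, $e\in I$. Discard the parts of density below $m^{-k}$, and discard the remainder of $X$. The discarded pairs contribute at least $-4^km^{-k}-2^km^{-D/2}\ge-2\cdot4^k\theta^D$.

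Consider a remaining product $X'\times Y'$, on which $z_I$ is constant. For nonempty $F\subseteq E\setminus I$, let $b_F$ be the mean of $\chi_F(z)$ on this product. The polynomial $p(y)=\mathbb E_{\xi\in X'}\prod_{e\in F}y_e(\xi_e)$ has degree $|F|$. Its coefficients are the probabilities of the values of $\xi_F$, so $\|p\|_2^2\le m^{-|F|/2}$. With $r=k\log m\le k^2$, we obtain
$$|b_F|\le\big(\mathbb E_{y\in Y'}|p(y)|^r\big)^{1/r}\le m^{k/r}\|p\|_r\le2k^{|F|}m^{-|F|/4}\le(\theta/k)^{|F|}.$$
Thus $\sum_{|F|=j}|b_F|\le\theta^j$.

Let $h_0$ be $2^{|I|}$ times the indicator of the constant value of $z_I$. On $X'\times Y'$ the vector $z$ has density $h_0(1+\sum_Fb_F\chi_F)$, so the mean of $\omega$ there is
$$L(h_0)+\sum_Fb_FL(h_0\chi_F).$$
If $|F|\le D$, the functions $h_0(1\pm\chi_F)$ are nonnegative and depend on at most $2D$ coordinates. Hence $|L(h_0\chi_F)|\le L(h_0)$, and these terms together are at least $-L(h_0)$. If $|F|>D$, then $|L(h_0\chi_F)|\le2^k$, and these terms together are at least $-2^k\theta^D$. Averaging over the products proves the claim.

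In a sum that equals $S$, every nonnegative term of rank one has entries at most $|V|$. By taking level sets of its two factors, it is a nonnegative combination of matrices $\mathbf 1_{X\times Y}$ with total weight at most $|V|$. By (7) and Claim 2, the number of terms is at least $m^{D/8}/(3\cdot4^k|V|)$. This exceeds $m^{k/1200}$ for large $k$. $\square$

*Proof of Theorem 2.* Let $q=\lfloor\sqrt R\rfloor$. Let $m=q^\ell$ be the least power of $q$ that is at least $N^{17}$, and let $k=3\lfloor N/(255\ell)\rfloor$. If $R_0$ is large, then $6q\le R$, $m\le N^{18}$, $q\le k$, and Lemma 3 applies.

Number the edges at each vertex $v$ as $e_0,e_1,e_2$. A labeling gives $v$ the *code* $\kappa_v=\xi_{e_0}+m\xi_{e_1}+m^2\xi_{e_2}$. We build a table system with two equations per vertex, both with target $m^3-1$. Equation $v$ has the side of $v$ in the bipartition, and equation $v^*$ has the other side. There are three kinds of variables, numbered in the following order.

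1. Each edge $e$ has $\ell$ variables, the base-$q$ digits of $\xi_e$. They belong to the equations of both ends of $e$, with their place values in the two codes as coefficients.
2. Each vertex $v$ has $3\ell$ variables, the base-$q$ digits of a number that is added to both $v$ and $v^*$.
3. Each vertex $v$ has $3\ell$ further variables, the digits of a number that is added to $v^*$. On the other side, each has function 0 and an equation of its own with target 0.

The last two numbers must be $m^3-1-\kappa_v$ and $\kappa_v$. So the solutions correspond exactly to the labelings.

We have $n=5k\ell$, and hence $N/18\le n\le N/17$. We treat tables of different kinds as distinct, so that the numbering can respect the order above. Then $\nu\le18\ell\le4n/q$. Lemma 1, with $U=m^3$, gives at most $4^{5n}$ instances with the required parameters.

Consider the closing run in equation $v$ at its last variable of the first kind, and the closing run in $v^*$ at its last variable of the second kind. In a timetable displaying $\xi$, their delays are $\kappa_v$ and $m^3-1-\kappa_v$.

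Given $y$, let $h_v(t)\in\{0,1\}$ indicate that $v$ is violated when its code is $t$. For delay $t$, give the first run the profit $U-t-h_v(t)$ and the second the profit $U-t$. Extend these profits as constants outside the windows, and give all other runs profit 0. Condition 1 holds. A timetable displaying $\xi$ has profit $Z-S(\xi,y)$, where $Z$ depends on neither $\xi$ nor $y$. By Lemma 1(a), no timetable has profit above $Z$.

Choose a smallest integer-optimal decomposition of each feasible instance. By Lemma 1(b), we can assign to each $\xi$ one of the polyhedra and a point in it that extends a timetable displaying $\xi$. On this polyhedron the profit is at most $Z$. By linear programming duality, $Z$ minus the profit is a nonnegative constant plus a nonnegative combination of the slacks of its inequalities, with coefficients depending only on $y$ and the polyhedron.

As in Yannakakis (1991), this writes $S$ as a sum of nonnegative matrices of rank one, at most one for each polyhedron and each inequality. By Lemma 3, one of the decompositions has size at least
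$$m^{k/1200}\,4^{-5n}=\big(q^{1/6000}/4^5\big)^n.$$
This is at least $R^{cN}$ for a suitable $c>0$ and large $R_0$. $\square$

## 5. Conclusion

With train-specific dwell times and an uncapacitated middle station, $N$ trains on two tracks encode $\Omega(N\log N)$ clauses, up to a choice among $2^{O(N)}$ instances. The same is true of $N$ job shop operations. Under ETH, enumerating orders or windows is therefore optimal up to a constant factor in the exponent. For integer-optimal decompositions, the corresponding statement holds unconditionally.

These are worst-case results, and we have not optimized the constants. Theorem 2 concerns decompositions that serve all profits satisfying Condition 1, so it does not bound the branch-and-bound tree for a single objective. Theorem 1 uses a horizon that is subexponential in Corollary 1 but not polynomial. We do not know whether it holds with a polynomial horizon, or with a bounded number of sidings at the middle station.
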